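# The Optimal Linear Rate of Coordinate-Free Federated Learning with Heterogeneous Contractive Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine exactly how fast strongly convex federated learning can converge when each of $n\ge2$ clients uploads through its own, possibly biased, quantizer with relative squared error at most $q_i<1$. We assume known curvature bounds, exact gradients, full participation and an unquantized downlink. The rate is worst-case over losses, quantizers and dimension. It is optimal among coordinate-free algorithms, a class that allows unlimited local computation and arbitrary adaptive aggregation weights. For every profile of precisions and data weights, the optimal contraction factor is the root of one explicit scalar equation. An algorithm with one local proximal step and one upload per round attains it. If no client is dominant and every $q_i\ge9/25$, one gradient per round attains it too.**

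## I. INTRODUCTION

Clients in federated learning quantize their uploads, and different devices do so with different precision. Shen and Chen [1] asked how a server should combine such uploads. They minimized an upper bound on the error of quantized SGD and obtained weights proportional to $1/(1+q_i)$. This leaves the underlying question open in two ways. Minimizing one upper bound does not rule out better algorithms. Also, their weights change the objective being minimized whenever clients hold different data.

Most later theory uses a common precision. For contractive quantizers and condition number $\kappa$, He et al. [2] show that linear-span methods need $\Omega(\sqrt\kappa\log(1/\epsilon)/(1-q))$ rounds, and they match this up to logarithms. Gao et al. [3] accelerate error feedback. Berg Thomsen, Taylor and Dieuleveut [4] give tight rates for particular error-feedback methods. Lin, Kostina and Hassibi [5] show that quantization costs a single worker nothing above a threshold bit rate, and they leave the multi-worker case open. To our knowledge, the best achievable contraction factor with several contractive quantizers was not known, even for equal precisions.

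We find this factor for all precision profiles, among the coordinate-free algorithms of Section II. To illustrate, let all losses be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$ and data weights $w_i$. If no client is dominant in the sense of Section III, the optimal factor $\sigma$ for the distance to the minimizer solves

$$\sum_{i=1}^n\frac{w_i}{2}\Big(m_i+\frac1{m_i}\Big)=\frac{\kappa+1}{\kappa-1},\qquad m_i=\frac{\sigma-\sqrt{q_i}}{1-\sigma\sqrt{q_i}}.$$

A dominant client adds one explicit correction term. Our algorithm HQSplit attains $\sigma$ on the original objective (Theorem 1), and no coordinate-free algorithm does better (Theorem 2). The variant HQSplit+ uses only one gradient per round (Theorem 3).

Several ingredients are known. HQSplit builds on Peaceman–Rachford splitting, as used in FedSplit [6], and on error feedback [7] with a decay factor [8]. Moving quadratic terms between the parts of a splitting is a standard device. Lemma 2 is a form of the off-by-one inequality of [9], and it contains the reflected-resolvent bound of [10]. The lower bound follows the chain strategy of [11]. The new elements are an exact energy identity for a quantized link, a hard instance whose chain links have a different range for each client, and the fact that the two match.

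## II. THE HQSPLIT ALGORITHM

### A. Preliminaries

There are $n\ge2$ clients with weights $w_i>0$ summing to one. The goal is to find

$$x^*=\arg\min_{x\in\mathbb R^d} f(x),\qquad f=\sum_{i=1}^n w_if_i .$$

The curvature of $f_i$ lies between known numbers $\mu_i<L_i$. We write

$$M_i=\frac{w_i(L_i-\mu_i)}2,\qquad c_i=\frac{w_i(L_i+\mu_i)}2,\qquad C=\sum_i c_i .$$

Algorithms start at the origin. We measure the size of an instance by $\Delta=\|x^*\|+\sum_iw_i\|\nabla f_i(x^*)\|$.

### B. Quantization

In each round $t=0,1,\dots$, every client $i$ chooses a vector $v_t^i$ and uploads $Q_i(v_t^i)$. The server may then broadcast everything it has received. Clients may keep state. After $T$ rounds the server outputs $x_T$.

**Definition 1** An algorithm is *coordinate-free* if it has the following properties whenever the losses are quadratic.

1. The vector $v_t^i$ lies in the smallest $\nabla^2f_i$-invariant subspace that contains $\nabla f_i(0)$ and all clients' uploads from earlier rounds.
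2. The output $x_T$ lies in the span of the uploads.

The coefficients in these linear combinations are unrestricted and may be random. The definition thus allows any number of local gradient, proximal or Newton steps, as well as momentum, control variates and error feedback. It also allows weights computed from arbitrary scalar side information, such as the instantaneous errors reported in FedHQ+ [1].

Every deterministic algorithm whose rules commute with orthogonal changes of coordinates is coordinate-free. Indeed, reflection across the subspace in item 1 fixes $f_i$ and all earlier uploads, so it must fix $v_t^i$. The same argument applies to the server. The definition excludes, for example, applying a random rotation before the quantizer.

### C. Algorithm Description

Put $a_i=\sqrt{q_i}$, where $q_i$ is the error level in Assumption 2 below. The algorithm takes a target rate $\rho\in(\max_ia_i,1)$ and numbers $\tau_i>0$ with

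$$\sum_iM_i\cosh\tau_i=C.\tag{1}$$

Define

$$r_i=e^{-\tau_i},\quad \gamma_i=M_i\sinh\tau_i,\quad \pi_i=\frac{\gamma_i}{\sum_k\gamma_k},\quad K_i=\frac{(1-a_i\rho)^2}{1-a_i^2},\quad p_i=2\pi_iK_i,$$

$$g_i(x)=w_if_i(x)+\tfrac12(M_i\cosh\tau_i-c_i)\|x\|^2 .$$

By (1), $\sum_ig_i=f$. The $\tau_i$ therefore redistribute strong convexity among the clients without changing the objective.

**Algorithm 1: HQSplit**

Initialize $x_0=y_0^i=e_0^i=0$. For $t=0,\dots,T-1$:

1. The server broadcasts $x_t$. Client $i$ sets $z_t^i=2x_t-y_t^i$.
2. Client $i$ computes $x_t^i=\arg\min_x\{g_i(x)+\frac{\gamma_i}2\|x-z_t^i\|^2\}$.
3. It sets $v_t^i=x_t^i-x_t+\rho^2e_t^i$ and uploads $Q_i(v_t^i)$.
4. It stores $e_{t+1}^i=v_t^i-Q_i(v_t^i)$ and $y_{t+1}^i=y_t^i+2K_iQ_i(v_t^i)$.
5. The server sets $x_{t+1}=x_t+\sum_ip_iQ_i(v_t^i)$.

Steps 4 and 5 maintain $x_t=\sum_i\pi_iy_t^i$. The weights $p_i$ need not sum to one.

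## III. CONVERGENCE ANALYSIS

**Assumption 1** *Each $f_i$ is differentiable, the functions $f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-f_i$ are convex, and $\sum_iw_i\mu_i>0$.*

**Assumption 2** *There are $q_i\in[0,1)$ such that, conditionally on the past and on the input $v$,*

$$\mathbb E\|Q_i(v)-v\|^2\le q_i\|v\|^2.\tag{2}$$

Assumption 1 allows individual losses to be nonconvex. It is stronger than requiring only $f$ to be strongly convex, as [1] does. Assumption 2 is the error bound of [1] with $q_i<1$. It requires neither unbiasedness nor independence across clients.

For $s\in(\max_ia_i,1)$, define

$$m_i(s)=\frac{s-a_i}{1-a_is},\qquad \theta_i(s)=-\ln m_i(s),$$

$$U(s)=\sum_iM_i\cosh\theta_i(s),\qquad D(s)=\Big(2\max_iM_i\sinh\theta_i(s)-\sum_iM_i\sinh\theta_i(s)\Big)_+ .$$

Let $\sigma$ be the root of

$$\boxed{\,U(\sigma)^2-D(\sigma)^2=C^2.\,}\tag{3}$$

This root exists and is unique. Let $j$ attain the maximum in $D$. Since $n\ge2$, we have $D<M_j\sinh\theta_j$ and $U>M_j\cosh\theta_j$, so

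$$D/U<\tanh\theta_j.\tag{4}$$

Differentiating and using (4) shows that $U^2-D^2$ strictly increases in each $\theta_i$. Hence it strictly decreases in $s$. As $s\to1$, it tends to $(\sum_iM_i)^2<C^2$. As $s\downarrow\max_ia_i$, it tends to infinity, because $U\to\infty$ and $U-D\ge\min_iM_i$.

We call the profile *balanced* if $D(\sigma)=0$. Otherwise we call the maximizing client $j$ *dominant*. With all quantities evaluated at $\sigma$, choose

$$\rho=\sigma,\qquad \eta=\operatorname{artanh}(D/U),\qquad \tau_j=\theta_j-\eta,\qquad \tau_i=\theta_i+\eta\quad(i\ne j).\tag{5}$$

All $\tau_i$ are positive by (4). In the balanced case, $\eta=0$ and (1) is (3). In the dominant case, the addition formulas give

$$\sum_iM_i\cosh\tau_i=U\cosh\eta-D\sinh\eta=C,$$

$$\gamma_j-\sum_{i\ne j}\gamma_i=D\cosh\eta-U\sinh\eta=0 .$$

So (1) holds in both cases, and a dominant client has $\pi_j=1/2$.

Throughout, $C_0$ and $C_1$ denote constants that depend only on $(w_i,\mu_i,L_i,q_i)_{i\le n}$.

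**Theorem 1** *Under Assumptions 1 and 2, HQSplit with parameters (5) satisfies, for all $d$ and $T$,*

$$\mathbb E\|x_T-x^*\|^2\le C_0\,\sigma^{2T}\Delta^2 .$$

*If (2) holds without the expectation, then so does this bound.*

**Theorem 2** *Fix any such profile, any $T$, and any $d\ge3T+n+3$. There are quadratic losses and deterministic quantizers satisfying Assumptions 1 and 2, with $0<\Delta\le C_1\|x^*\|$, on which every coordinate-free algorithm has*

$$\|x_T-x^*\|\ge\sigma^T\|x^*\|.$$

*Hence no coordinate-free algorithm satisfies the bound of Theorem 1 with a factor smaller than $\sigma$.*

**Remark 1** For a balanced profile, $K_i=(1-\sigma^2)/(1-m_i^2)$ and $\gamma_i=M_i(1-m_i^2)/(2m_i)$. The aggregation weights are therefore

$$p_i\ \propto\ w_i(L_i-\mu_i)\,\frac{1-\sigma\sqrt{q_i}}{\sigma-\sqrt{q_i}} .$$

Of two otherwise identical clients, HQSplit gives the coarser one the *larger* weight, which reverses the ordering in [1]. It accommodates low precision by giving that client a stiffer, better conditioned local problem.

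**Remark 2** Assumption 3 of [1] requires unbiased quantizers that satisfy (2) surely. For $q_i<1$, the factor $\sigma$ is also optimal for bounds that must hold with probability one under that assumption. To see this, replace each quantizer in Theorem 2 by $v\pm(v-Q_i(v))$ with a fair random sign. The run of Theorem 2 then occurs with positive probability. Mean-square rates for unbiased quantizers can be faster, for example when independent errors average out [12]. We do not determine those rates.

### A. Proof of Theorem 1

The first lemma describes one quantized link.

**Lemma 1** *Let $0<a<\rho<1$, and put*

$$m=\frac{\rho-a}{1-a\rho},\qquad K=\frac{(1-a\rho)^2}{1-a^2},\qquad \Psi(y,e)=\|y+e\|^2+\frac ma\|e\|^2 .$$

*For any vectors $y,e,u,e'$, let $v=K(u-y)+\rho^2e$ and $y'=y+v-e'$. Then*

$$\begin{aligned}\Psi(y',e')-\rho^2\Psi(y,e)={}&K\big(\|u\|^2-m^2\|y\|^2\big)+\frac ma\big(\|e'\|^2-a^2\|v\|^2\big)\\&-\frac{\rho}{aK}\|\rho e-av\|^2 .\end{aligned}$$

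*Proof:* Substitute $u=y+(v-\rho^2e)/K$ and $y'+e'=y+v$. The coefficients of $\|e'\|^2$, $\langle y,v\rangle$, $\langle y,e\rangle$ and $\langle v,e\rangle$ agree immediately. Those of $\|y\|^2$, $\|v\|^2$ and $\|e\|^2$ agree because, respectively,

$$K(1-m^2)=1-\rho^2,\qquad K(1+am)=1-a\rho,\qquad K(a+m)=\rho(1-a\rho).$$

Each of these follows from the definitions of $m$ and $K$. ∎

The second lemma describes the local computation. Fix a client and drop its index. The function

$$h(x)=\frac{\frac L2\|x\|^2-f_i(x)}{L-\mu}$$

is convex and $1$-smooth. Put

$$\varphi=\nabla h,\qquad \delta(x)=x-\varphi(x),\qquad \beta=\frac{2r}{1+r},\qquad \chi=\frac{4r}{1-r}.$$

We have $\nabla g(x)=M(1+\cosh\tau)x-2M\varphi(x)$. Let $\xi$ be the minimizer in step 2 for input $z$, and let $u=2\xi-z$. Rearranging $\nabla g(\xi)+\gamma(\xi-z)=0$ gives

$$\xi=\frac{1-r}2z+\beta\varphi(\xi^-),\qquad u=rz-\chi\,\delta(\xi),\tag{6}$$

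with $\xi^-=\xi$. In particular, (6) holds for $\xi=\xi^-=x^*$ when $z$ and $u$ are, respectively,

$$z_*=x^*+\nabla g(x^*)/\gamma,\qquad y_*=x^*-\nabla g(x^*)/\gamma .$$

**Lemma 2** *There is a function $H\ge0$ with $H(0)\le\|x^*\|^2/4$ such that every solution of (6), with arbitrary $\xi^-$, satisfies*

$$\|u-y_*\|^2\le r^2\|z-z_*\|^2-\chi^2\big(H(\xi)-\beta H(\xi^-)\big).$$

*Proof:* The conjugate $h^*$ is $1$-strongly convex. Hence $\psi=h^*-\frac12\|\cdot\|^2$ is convex, and $\delta(x)\in\partial\psi(\varphi(x))$. Write $\tilde\varphi(x)=\varphi(x)-\varphi(x^*)$ and $\tilde\delta(x)=\delta(x)-\delta(x^*)$, and define

$$H(x)=\psi(\varphi(x))-\psi(\varphi(x^*))-\langle\delta(x^*),\tilde\varphi(x)\rangle\ \ge0 .$$

The subgradient inequality at $\varphi(\xi)$ gives

$$\langle\tilde\delta(\xi),\tilde\varphi(\xi)\rangle\ge H(\xi),\qquad \langle\tilde\delta(\xi),\tilde\varphi(\xi)-\tilde\varphi(\xi^-)\rangle\ge H(\xi)-H(\xi^-).\tag{7}$$

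The first inequality also bounds $H(0)$, since $\tilde\delta(0)+\tilde\varphi(0)=-x^*$.

By (6), $r(z-z_*)=\frac\chi2\big(\tilde\delta(\xi)+\tilde\varphi(\xi)-\beta\tilde\varphi(\xi^-)\big)$. Expanding $u-y_*=r(z-z_*)-\chi\tilde\delta(\xi)$ therefore yields

$$\|u-y_*\|^2=r^2\|z-z_*\|^2-\chi^2\langle\tilde\delta(\xi),\tilde\varphi(\xi)-\beta\tilde\varphi(\xi^-)\rangle .$$

Now combine the two inequalities in (7) with weights $1-\beta$ and $\beta$. ∎

We now connect the clients. Write $m_i=m_i(\rho)$ and $u_t^i=2x_t^i-z_t^i$, and set

$$\tilde y_t^i=y_t^i-y_*^i,\qquad \tilde z_t^i=z_t^i-z_*^i,\qquad \tilde u_t^i=u_t^i-y_*^i .$$

Since $u_t^i-y_t^i=2(x_t^i-x_t)$, Lemma 1 applies with

$$(y,\,e,\,u,\,e',\,v)=(\tilde y_t^i,\ 2K_ie_t^i,\ \tilde u_t^i,\ 2K_ie_{t+1}^i,\ 2K_iv_t^i),$$

and then $y'=\tilde y_{t+1}^i$. Let $\Psi_t^i=\Psi(\tilde y_t^i,2K_ie_t^i)$, and let $\mathbb E_t$ denote expectation given the history before round $t$. Assumption 2 gives

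$$\mathbb E_t\Psi_{t+1}^i\le\rho^2\Psi_t^i+K_i\big(\|\tilde u_t^i\|^2-m_i^2\|\tilde y_t^i\|^2\big).\tag{8}$$

If $a_i=0$, then $e_t^i=0$, $K_i=1$ and $m_i=\rho$, so (8) holds with $\Psi_t^i=\|\tilde y_t^i\|^2$.

Because $\sum_i\nabla g_i(x^*)=0$, we have $\sum_i\pi_iy_*^i=x^*$. Thus

$$x_t-x^*=\sum_i\pi_i\tilde y_t^i,\qquad \tilde z_t^i=2(x_t-x^*)-\tilde y_t^i .$$

Expanding squares gives

$$\sum_i\pi_i\|\tilde z_t^i\|^2=\sum_i\pi_i\|\tilde y_t^i\|^2.\tag{9}$$

Set $\lambda_i=\pi_i/\min(r_i,m_i)^2$. We claim that

$$\sum_i\lambda_i\big(r_i^2\|\tilde z_t^i\|^2-m_i^2\|\tilde y_t^i\|^2\big)\le0.\tag{10}$$

If $r_i\le m_i$ for all $i$, this follows from (9). That covers the balanced case.

In the dominant case, $r_j=e^\eta m_j$ and $r_i=e^{-\eta}m_i$ for $i\ne j$. By (9), the left side of (10) equals

$$(e^{2\eta}-1)\Big(\pi_j\|\tilde z_t^j\|^2-\sum_{i\ne j}\pi_i\|\tilde y_t^i\|^2\Big).$$

Since $\pi_j=1/2$, the vector $\tilde z_t^j=\sum_{i\ne j}2\pi_i\tilde y_t^i$ is a convex combination. Jensen's inequality proves (10).

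Lemma 2 with $\xi^-=\xi$ gives $\|\tilde u_t^i\|\le r_i\|\tilde z_t^i\|$. By (8) and (10), the function

$$V_t=\sum_i\frac{\lambda_i}{K_i}\Psi_t^i$$

satisfies $\mathbb E_tV_{t+1}\le\rho^2V_t$. Moreover, $V_0=\sum_i\lambda_i\|y_*^i\|^2/K_i$ is at most a constant times $\Delta^2$. Finally, $\|\tilde y_T^i\|^2\le(1+a_i/m_i)\Psi_T^i$, so $\|x_T-x^*\|^2$ is at most a constant times $V_T$.

Expectations were used only to apply (2), so the pathwise statement follows as well. ∎

### B. Proof of Theorem 2

We arrange that whatever client $i$ knows beyond the public coordinates is a geometric tail with ratio $a_i$. Its quantizer can discard all but the first term of that tail. Below, $m_i$, $\theta_i$, $U$ and $D$ are evaluated at $\sigma$.

*Step 1: an isometry for each precision.* Identify real $\ell^2$ with power series in $\zeta$. For $s\in[0,1)$, let $k_s=1/(1-s\zeta)$, so that $\langle F,k_s\rangle=F(s)$. Let $B_i$ be multiplication by

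$$\frac{\zeta-a_i}{1-a_i\zeta}.$$

This function has modulus one on the unit circle, so $B_i$ is an isometry. Evaluation at $\sigma$ and partial fractions give, respectively,

$$B_i^*k_\sigma=m_ik_\sigma,\qquad B_ik_\sigma=m_i^{-1}k_\sigma-(a_i+m_i^{-1})k_{a_i}.\tag{11}$$

Let $P_t$ be the polynomials of degree less than $t$, with $P_0=\{0\}$. Let

$$N_{i,t}=P_t+\mathbb R\,\zeta^tk_{a_i}=\Big\{\frac{F}{1-a_i\zeta}:\ F\in P_{t+1}\Big\}.$$

Then

$$B_iP_t\subseteq N_{i,t},\qquad B_i^*N_{i,t}\subseteq P_t.\tag{12}$$

The first inclusion is immediate. For the second, take any $F\in\ell^2$. The vector $B_i\zeta^tF$ is orthogonal to $P_t$. It is also orthogonal to $\zeta^tk_{a_i}$, because $(B_iF)(a_i)=0$. Hence $B_i^*N_{i,t}$ is orthogonal to $\zeta^t\ell^2=P_t^\perp$.

*Step 2: a problem in three dimensions.* Fix a unit vector $\nu\in\mathbb R^3$. Given unit vectors $\nu_i\perp\nu$, form the orthonormal pairs and matrices

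$$\alpha_i=\frac{\nu+\nu_i}{\sqrt2},\qquad \bar\alpha_i=\frac{\nu-\nu_i}{\sqrt2},\qquad J_i=m_i^{-1}\bar\alpha_i\alpha_i^\top+m_i\alpha_i\bar\alpha_i^\top .$$

These satisfy

$$J_i\nu=\cosh\theta_i\,\nu-\sinh\theta_i\,\nu_i,\qquad J_i\nu_i=\sinh\theta_i\,\nu-\cosh\theta_i\,\nu_i .$$

We choose the $\nu_i$ and a unit vector $\omega$ so that

$$\sum_iM_iJ_i\,\omega=C\omega.\tag{13}$$

In the balanced case, none of the numbers $M_i\sinh\theta_i$ exceeds the sum of the others. They are therefore the side lengths of a closed, possibly degenerate, polygon in the plane $\nu^\perp$. Let the $\nu_i$ be its edge directions, so that $\sum_iM_i\sinh\theta_i\,\nu_i=0$. Since $U=C$, (13) holds with $\omega=\nu$.

In the dominant case, take $\nu_i=-\nu_j$ for all $i\ne j$. On the plane with basis $(\nu,\nu_j)$, the operator $\sum_iM_iJ_i$ has matrix

$$\begin{pmatrix}U&D\\-D&-U\end{pmatrix}.$$

Its eigenvalues are $\pm\sqrt{U^2-D^2}=\pm C$. Take $\omega$ to be a unit eigenvector for $C$.

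*Step 3: the losses.* On $\ell^2\otimes\mathbb R^3$, define

$$S_i=B_i\otimes\bar\alpha_i\alpha_i^\top+B_i^*\otimes\alpha_i\bar\alpha_i^\top .$$

This operator is symmetric. It has norm at most one because $\alpha_i\perp\bar\alpha_i$. Let

$$X_t=P_t\otimes\mathbb R^3,\qquad W_{i,t}=X_t+\mathbb R\,(\zeta^tk_{a_i}\otimes\bar\alpha_i).$$

The space $W_{i,t}$ contains $k_{a_i}\otimes\bar\alpha_i$. By (12) and $\alpha_i\perp\bar\alpha_i$, it is $S_i$-invariant. Define

$$w_if_i(x)=\tfrac12\langle x,(c_iI-M_iS_i)x\rangle-\langle b_i,x\rangle,$$

$$b_i=M_i(a_i+m_i^{-1})\langle\alpha_i,\omega\rangle\;k_{a_i}\otimes\bar\alpha_i .$$

The spectrum of $\nabla^2f_i$ lies in $[\mu_i,L_i]$. For $x^*=k_\sigma\otimes\omega$, equation (11) gives

$$w_i\nabla f_i(x^*)=k_\sigma\otimes(c_iI-M_iJ_i)\omega .$$

These vectors sum to zero by (13), so $x^*$ is the minimizer. Each has norm at most $(|c_i|+M_i/m_i)\|x^*\|$, so $\Delta\le C_1\|x^*\|$.

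To obtain a finite dimension, restrict the losses to the span of $k_\sigma\otimes\mathbb R^3$ and all the $W_{i,T}$. This space has dimension at most $3T+n+3$. It contains $x^*$, every $S_ix^*$, every $b_i$, and every $W_{i,t}$ with $t\le T$. The invariance of these $W_{i,t}$ and the gradient formula are therefore preserved. For larger $d$, extend $S_i$ by zero.

*Step 4: the quantizers.* Let $\Pi_k$ be the orthogonal projection onto $X_k$. Define $Q_i(v)=\Pi_kv$, where $k$ is the least index in $\{0,\dots,T\}$ with

$$\|v-\Pi_kv\|\le a_i\|v\|.$$

If there is no such index, let $Q_i(v)=v$. This fixed map satisfies (2).

For $t<T$ and $v\in W_{i,t}$, the tail of $v$ is geometric, so

$$\|v-\Pi_{t+1}v\|=a_i\|v-\Pi_tv\|\le a_i\|v\|.$$

Hence $Q_i(v)\in X_{t+1}$.

Suppose all uploads before round $t$ lie in $X_t$, which is vacuously true for $t=0$. The space $W_{i,t}$ is $\nabla^2f_i$-invariant and contains these uploads and $\nabla f_i(0)$. By Definition 1, $v_t^i\in W_{i,t}$. So the uploads of round $t$ lie in $X_{t+1}$. By induction, $x_T\in X_T$, and

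$$\|x_T-x^*\|\ge\|x^*-\Pi_Tx^*\|=\sigma^T\|x^*\|.\qquad∎$$

## IV. THE HQSPLIT+ ALGORITHM

HQSplit solves a local problem in every round. Lemma 2, however, allows $\xi^-\ne\xi$. Taking $\xi^-$ from the previous round makes (6) explicit.

**Algorithm 2: HQSplit+**

Run Algorithm 1 with $\xi_{-1}^i=0$, and replace step 2 by

$$\xi_t^i=\frac{1-r_i}2z_t^i+\frac{2r_i}{1+r_i}\varphi_i(\xi_{t-1}^i),$$

$$x_t^i=\frac{1+r_i}2z_t^i-\frac{2r_i}{1-r_i}\big(\xi_t^i-\varphi_i(\xi_t^i)\big),$$

where $\varphi_i(x)=(L_ix-\nabla f_i(x))/(L_i-\mu_i)$.

After one initial gradient, each client evaluates one new gradient per round. To tune the method, define $\tau_i(s)$ for $s\in(\max_ia_i,1)$ by

$$e^{-\tau_i(s)}=\min\Big\{m_i(s),\ \frac{s^2}{2-s^2}\Big\}.$$

The sum $\sum_iM_i\cosh\tau_i(s)$ decreases continuously and strictly from infinity to $\sum_iM_i<C$. Let $\rho$ be the point where it equals $C$, and use $\tau_i=\tau_i(\rho)$.

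**Theorem 3** *Under Assumptions 1 and 2, HQSplit+ satisfies*

$$\mathbb E\|x_T-x^*\|^2\le C_0\,\rho^{2T}\Delta^2 .$$

*If the profile is balanced, then $\rho\le\sigma^{1/4}$. If in addition $q_i\ge9/25$ for all $i$, then $\rho=\sigma$.*

*Proof:* The vector $u_t^i=2x_t^i-z_t^i$ satisfies (6) with $\xi=\xi_t^i$ and $\xi^-=\xi_{t-1}^i$. Relations (8) and (9) did not depend on how $x_t^i$ was computed. The tuning gives $r_i\le m_i(\rho)$, so (10) holds. It also gives $r_i\le\rho^2/(2-\rho^2)$, which means $\beta_i\le\rho^2$. By Lemma 2, the function

$$V_t^+=V_t+\sum_i\lambda_i\chi_i^2H_i(\xi_{t-1}^i)$$

satisfies $\mathbb E_tV_{t+1}^+\le\rho^2V_t^+$. Since $H_i\ge0$ and $H_i(0)\le\|x^*\|^2/4$, the error bound follows as before.

Now let the profile be balanced, and put $s=\sigma^{1/4}$. We have $m_i(s)\ge m_i(\sigma)$ and

$$\frac{s^2}{2-s^2}\ge s^4=\sigma\ge m_i(\sigma).$$

Hence $\sum_iM_i\cosh\tau_i(s)\le U(\sigma)=C$, which gives $\rho\le s$.

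Finally, if $a_i\ge3/5$, then

$$\frac{2m_i(\sigma)}{1+m_i(\sigma)}=\frac{2(\sigma-a_i)}{(1-a_i)(1+\sigma)}\le\frac{5\sigma-3}{1+\sigma}\le\sigma^2 .$$

The last inequality is $(\sigma-1)^2(\sigma+3)\ge0$. When this holds for all $i$, we have $\tau_i(\sigma)=\theta_i(\sigma)$, and so $\rho=\sigma$. ∎

For balanced profiles, unlimited local computation can thus improve the convergence exponent of coordinate-free methods by at most a factor of four. If all $q_i\ge9/25$, it cannot improve the exponent at all.

## V. EXAMPLES

We evaluate (3) for common curvature bounds $0<\mu<L$, with $\kappa=L/\mu$.

### A. Equal Precision

Suppose $q_i=q$ for all $i$ and $\max_iw_i\le1/2$. The profile is balanced, and (3) gives

$$\sigma=\frac{r+\sqrt q}{1+r\sqrt q},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $q=0$ this is the classical accelerated rate. For every $q>0$ it strictly exceeds both $r$ and $\sqrt q$. So in our model there is no threshold beyond which quantization is free, unlike the single-worker setting of [5].

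### B. Mixed Precision

Fix the $w_i$ and $q_i$, and put

$$\Omega_i=\frac{1+\sqrt{q_i}}{1-\sqrt{q_i}}.$$

As $\kappa\to\infty$, we have $\sigma\to1$ and $\theta_i\sim(1-\sigma)\Omega_i$. Expanding (3) to second order gives

$$1-\sigma\sim\frac2{\bar\Omega\sqrt\kappa},\qquad \bar\Omega^2=\sum_iw_i\Omega_i^2-\Big(2\max_iw_i\Omega_i-\sum_iw_i\Omega_i\Big)_+^2 .$$

Without a dominant client, quantization therefore slows convergence by the weighted root mean square of the $\Omega_i$, in the limit of large $\kappa$.

For example, take 100 equally weighted clients, of which 99 are unquantized and one has $q=0.9$. Treating all of them as if they had $q=0.9$ costs a factor of about $38$. The optimal slowdown is about $3.9$.

## VI. CONCLUSION

For contractive quantizers and coordinate-free algorithms, equation (3) gives the optimal worst-case linear rate for every profile of precisions, data weights and curvature bounds allowed by Assumptions 1 and 2. HQSplit attains it with fixed weights, so adapting the weights to reported errors cannot improve this worst-case rate. The method shifts strong convexity toward coarse clients and leaves the objective unchanged.

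Our results do not cover gradient noise, partial participation, encoders that are not coordinate-free, or optimal mean-square rates for unbiased quantizers. We also leave open the exact one-gradient rate when some $q_i<9/25$ or a client is dominant.
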